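\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hi}{\mathrm{Hi}}
\newcommand{\Lo}{\mathrm{Lo}}

\begin{document}
\title{Inverting Noisy Random OR Mixtures: A Tight Lower Bound for
Unbiased Sources under Subexponential LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In binary independent component analysis with OR mixtures (bICA), $m$ sensors
observe disjunctions of $n$ independent binary sources. Nguyen and Zheng infer
the source values from noisy readings with an integer program. We ask whether a
polynomial-time decoder can take its place. Let each source be active with
probability $1/2$, let each sensor hear $\lceil\theta\log_2 n\rceil$ random
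sources, and let each reading be flipped with a fixed probability in $(0,1/2)$.
By standard arguments, the integer program recovers all sources from
$n^{1+\theta+o(1)}$ sensors, and a counting rule does so from
$n^{1+2\theta+o(1)}$. We prove that the second exponent is optimal for every
$\theta>0$, assuming that learning parity with noise (LPN) in dimension $d$ has
no circuits of size $2^{O(\sqrt d)}$. With $n^{1+2\theta-\varepsilon}$ sensors,
every polynomial-time decoder is then wrong on an expected fraction at least
$1/2-o(1)$ of the sources. Without noise there is no such gap. For sparser
sources and sufficiently crowded sensors, the same assumption gives a
polynomial gap, which we do not show to be tight. This covers examples with far
fewer sensors than sources.
\end{abstract}

\begin{IEEEkeywords}
OR mixtures, inverse problem, group testing, average-case hardness, learning
parity with noise.
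\end{IEEEkeywords}

\section{Introduction}
Binary independent component analysis explains binary measurements by
independent hidden causes. In the OR model of Nguyen and Zheng~\cite{NZ}, a
binary $m\times n$ mixing matrix $G$ connects $m$ sensors to $n$ sources. Let
$S_i\subseteq[n]$ be the support of row $i$. With noise, sensor $i$ reads
\begin{equation}
x_i=\Big(\bigvee_{j\in S_i}y_j\Big)\oplus e_i,\qquad i=1,\ldots,m,
\label{eq:model}
\end{equation}
where the sources $y_j\sim\mathrm{Bernoulli}(p)$ and the errors
$e_i\sim\mathrm{Bernoulli}(p_e)$ are independent. We take $p\le1/2$, and call a
sensor \emph{idle} if none of its sources is active.

The \emph{inverse problem} is to estimate $y$ from $x$ when $G$, $p$ and $p_e$
are known. An estimate is scored by its \emph{activity error ratio} (AER), the
expected fraction of sources that it gets wrong. Ignoring the readings and
answering zero gives AER $p$. Section~V of~\cite{NZ} writes the maximum a
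posteriori (MAP) estimate as an integer program. In the experiments there, the
remaining errors are attributed mainly to the system being under-determined or
nearly so. We show that large networks face a second obstacle: the readings may
determine every source and still be useless to any efficient decoder.

Our contributions rest on the subexponential hardness of LPN
(Assumption~\ref{as:lpn}), and hold for every fixed $p_e\in(0,1/2)$. First, for
$p=1/2$ and random rows of logarithmic weight, we find the exact exponent of the
number of sensors that an efficient decoder needs. If $\delta$ is the
probability that a sensor is idle, the integer program needs about $n/\delta$
sensors and efficient decoders need about $n/\delta^2$. The new result is the
last entry of the middle row of Table~\ref{tab:phases}. Second, for smaller $p$
and sufficiently small $\delta$, we prove that efficient decoders fail up to
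about $pn/\delta^{3/2}$ sensors, although about $pn/\delta$ are enough for the
integer program. This gives hard instances in the under-determined case $m<n$,
the case of main interest in~\cite{NZ}.

\begin{table}[ht]
\caption{Decoding with $p=1/2$, random rows of weight
$\lceil\theta\log_2 n\rceil$, $m=\lceil n^{\zeta}\rceil$ and fixed
$0<p_e<1/2$}
\label{tab:phases}
\centering
\begin{tabular}{c|c|c}
\hline\hline
Sensors & Integer program & Best polynomial-time decoder\\
\hline
$\zeta<1+\theta$ & AER $\ge1/2-o(1)$ & AER $\ge1/2-o(1)$\\
$1+\theta<\zeta<1+2\theta$ & exact recovery & AER $\ge1/2-o(1)$ under LPN\\
$\zeta>1+2\theta$ & exact recovery & exact recovery\\
\hline\hline
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prop} gives the
benchmarks and states the main theorem, which is proved in
Section~\ref{sec:red}. Section~\ref{sec:sparse} applies it to sparse sources,
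and Section~\ref{sec:concl} concludes.

\section{Related work}
\label{sec:related}
The inverse problem is non-adaptive noisy group testing~\cite{AJS}, except that
the network imposes the matrix. Maximum likelihood decoding is analyzed by Atia
and Saligrama~\cite{AS}, and the counting rule by Chan \emph{et al.}~\cite{Chan}.
Our Proposition~\ref{prop:bench} is a routine adaptation of such analyses, and
we claim no novelty for it.

Coja-Oghlan \emph{et al.}~\cite{CGHWZ} prove lower bounds against low-degree
polynomials for detection in noiseless group testing. Lovig and Zadik~\cite{LZ}
prove lower bounds for a class of Markov chains. These works treat restricted
algorithms, on designs whose tests are negative with constant probability. We
treat all efficient decoders, in a different regime: there is noise, and sensors
are idle with polynomially small probability. The classical hardness of
inference in belief networks~\cite{Cooper,DL} also covers all efficient
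algorithms, but for worst-case networks and evidence. We know of no earlier
reduction from a standard assumption to decoding a random group testing design.

A similar quadratic gap, between $1/\epsilon$ and $1/\epsilon^2$ samples, is
proved by Diakonikolas \emph{et al.}~\cite{DDKWZ} for statistical query
algorithms that learn halfspaces with label noise. Our problem can also be read
as recovery of a planted dense subhypergraph, since the rows that read zero are
denser inside the set of inactive sources. For planted dense subgraphs, Schramm
and Wein~\cite{SW} give low-degree lower bounds on recovery, and Bresler and
Jiang~\cite{BJ} give reductions from planted clique.

Several of our tools are borrowed. Testing an OR by random parities goes back to
Razborov~\cite{Raz}. Lemma~\ref{lem:parity} follows the dense-to-sparse
reductions for noisy linear equations of Jain, Lin and Saha~\cite{JLS}, who use
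a Vandermonde matrix, and of Bangachev \emph{et al.}~\cite{BBTV}, who encode the
dense equation in the support of the sparse one. The iteration in
Lemma~\ref{lem:linear} is in the spirit of Bolthausen's construction for spin
glasses~\cite{Bolt}. Lemma~\ref{lem:chi} uses the second moment method for
mixtures~\cite{IS} and Hoeffding's decomposition~\cite{Hoef}. The main new step
is to reproduce the low-order correlations between readings and sources without
knowing the sources.

\section{Properties of the inverse problem}
\label{sec:prop}
We consider three questions.
\begin{itemize}
\item \textbf{Recoverability:} how many sensors determine the sources?
\item \textbf{Counting:} how many suffice when each source is decided
separately?
\item \textbf{Hardness:} can an efficient decoder manage with fewer?
\end{itemize}

Logarithms are binary, $n$ is large, and ``w.h.p.'' means with probability
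$1-o(1)$. The letters $C,c$ denote positive constants that depend only on the
fixed parameters. The rows of $G$ are always independent, and each is uniform
among the rows of its weight. The AER includes the average over $G$. For a
uniform $k$-subset $S$ of $[n]$, a fixed $U\subseteq[n]$ and $z>0$, Maclaurin's
inequality gives
\begin{equation}
\E z^{|S\cap U|}\le\big(1+(z-1)|U|/n\big)^k.
\label{eq:mac}
\end{equation}

\medskip\noindent\textbf{Recoverability and counting.}
When all rows have weight $k$, put $\delta=(1-p)^k$ and $N=pn$.

\begin{prop}
\label{prop:bench}
Fix $p_e\in[0,1/2)$ and $\varepsilon\in(0,1)$. Let
$n^{\varepsilon-1}\le p\le1/2$ and $pk=\Theta(\log n)$, and let $C$ be large
enough.
\begin{enumerate}
\item If $m\le N^{1-\varepsilon}/\delta$, every decoder has AER at least
$(1-o(1))p$.
\item If $m\ge CN\log n/\delta$, the MAP estimate equals $y$ w.h.p.
\item If $m\ge CN\log n/\delta^2$, a counting rule returns $y$ w.h.p. When
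$p_e=0$, it is enough that $m\ge CN\log n/\delta$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
1) Let $\mathsf h$ be the binary entropy in nats. Then
$I(y;x\mid G)\le m\mathsf h(\delta)=o(N)$. By the rate-distortion bound, AER
$(1-\xi)p$ requires this information to be at least
$n[\mathsf h(p)-\mathsf h((1-\xi)p)]\ge\xi^2N$. The last step uses
$\mathsf h'(z)\ge2(1-2z)$ for $z\le1/2$.

2) W.h.p.\ $y$ has weight $N(1+O(N^{-1/3}))$. Fix such a $y$. A sensor is then
idle with probability $(1+o(1))\delta$. Since MAP maximizes the probability of
exact recovery, it suffices to analyze the vector of weight at most $2N$ with
the fewest mismatches. Let $y'$ be a competitor at distance $r\le4N$. The
lighter of $y,y'$ leaves a sensor idle with probability at least $\delta/2$, and
is zero on at least $r/2$ of the differing coordinates. So the two noiseless
readings differ with probability
\[
\Delta\ge\tfrac{\delta}{2}\big(1-e^{-rk/(2n)}\big)\ge\frac{\delta r}{10N}.
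\]
By the Bhattacharyya bound, $y'$ does at least as well as $y$ with probability
at most $(1-\Delta+2\Delta\sqrt{p_e(1-p_e)})^m\le e^{-cm\delta r/N}$. Sum this
over the at most $n^r$ competitors at each distance $r\ge1$.

3) W.h.p.\ every source is heard by at least $m/(2N)$ sensors. Each of them
reads zero with probability $p_e$ if the source is active, and with probability
at least $p_e+(1-2p_e)\delta/2$ otherwise. Compare the fraction of zeros with
the midpoint, and apply Hoeffding's inequality and a union bound. When $p_e=0$,
declare a source inactive if any of its sensors reads zero. An inactive source
is missed with probability at most $e^{-m\delta/(2N)}$.
\end{IEEEproof}

\medskip\noindent\textbf{Hardness.}
An LPN sample for a secret $s\in\F_2^d$ is a pair $(w,\langle w,s\rangle+e)$,
with $w$ uniform in $\F_2^d$ and an independent $e\sim\mathrm{Bernoulli}(\eta)$.

\begin{assumption}
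\label{as:lpn}
There is a constant $\eta\in(0,1/2)$ such that, for every constant $C$ and all
large $d$, no randomized circuit of size $2^{C\sqrt d}$ recovers a uniform
secret from independent LPN samples with probability at least $2/3$.
\end{assumption}

This level of hardness is assumed, for example, by Yu and Zhang~\cite{YZ}. For
comparison, the algorithm of Blum, Kalai and Wasserman~\cite{BKW} takes time
$2^{O(d/\log d)}$. We call a decoder \emph{efficient} if it is a randomized
circuit of size polynomial in $n$. Since $m$ is polynomial in $n$ in our lower
bounds, this includes all polynomial-time algorithms. The main theorem allows
unequal row weights, as Section~\ref{sec:sparse} requires.

\begin{thm}
\label{thm:main}
Suppose Assumption~\ref{as:lpn} holds. Fix $p_e\in(0,1/2)$ and
$\varepsilon\in(0,1)$, and let $p=1/2$. Let the row weights $k_1,\ldots,k_m$
satisfy
\[
\varepsilon\log n\le k_i\le\varepsilon^{-1}\log n,\qquad
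V:=\sum_{i=1}^m4^{-k_i}\le n^{1-\varepsilon}.
\]
Then every efficient decoder has AER at least $1/2-o(1)$.
\end{thm}

For equal weights $V=m\delta^2$. Together with Proposition~\ref{prop:bench},
this gives the following.

\begin{cor}
Under Assumption~\ref{as:lpn}, Table~\ref{tab:phases} holds for all fixed
$\theta,\zeta>0$ and $p_e\in(0,1/2)$, with exact recovery meant w.h.p. If
instead $p_e=0$, exact recovery takes polynomial time whenever
$\zeta>1+\theta$.
\end{cor}

\section{The reduction from LPN}
\label{sec:red}
Suppose that, in the setting of Theorem~\ref{thm:main}, an efficient decoder has
AER at most $1/2-\xi$ for a constant $\xi>0$ and infinitely many $n$. We will
use it to solve LPN.

Write $\sigma_j=(-1)^{y_j}$, $X_i=(-1)^{x_i}$ and $\beta=1-2p_e$. For a vector
$v$ and a set $R$, write $v_R=\prod_{j\in R}v_j$. When one sensor is under
discussion, $S$ is its support and $k=|S|$. Given $S$ and $\sigma$, its reading
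$X$ has mean $\beta(2f_S-1)$, where
\begin{equation}
f_S=\prod_{j\in S}\frac{1+\sigma_j}{2}=2^{-k}\sum_{R\subseteq S}\sigma_R
\label{eq:fourier}
\end{equation}
indicates that it is idle.

We will encode the LPN secret in the sources, so that LPN samples supply the
terms of \eqref{eq:fourier} with large $R$. The difficulty lies in the other
terms. Their squares add up to at least $V$ over the sensors, so simply dropping
them would lose a factor of about $n$ in the theorem. Instead we absorb the
linear terms into small biases of the sources. We then replace the remaining
low-order terms by estimates that the reduction can compute, and show that the
replacement is statistically invisible.

\medskip\noindent\textbf{Constants.}
Put $K=\lceil\varepsilon^{-1}\log n\rceil$ and $\lambda=p_e/2$, so that
$\beta=1-4\lambda$. Note that $2^{-k}\le n^{-\varepsilon}$, and that $m\le4^KV$
is polynomial in $n$. We choose three constants in turn.

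For $z\in\F_2^t$, let $\varphi(z)$ be the probability that $z+e$ has weight at
most $(1/4+\eta/2)t$, where $e\sim\mathrm{Bernoulli}(\eta)^t$. Let $a_0$ be the
average of $\varphi$, let $a_1=\varphi(0)$, and let $a=a_1-a_0$. As $t$ grows,
$a_0\to0$ and $a_1\to1$. Fix $t$ so that
\begin{equation}
0<\beta/a\le1-3\lambda,\qquad|1-a_0-a_1|\le\lambda/2.
\label{eq:t}
\end{equation}
Next fix $\gamma\in(0,\xi/2]$ so small that
\begin{equation}
(1+9\gamma)^K\le n^{\varepsilon/8},\qquad
\big(8\sqrt{3\gamma}\big)^{\varepsilon\log n}\le n^{-2},
\label{eq:gamma}
\end{equation}
and put $g=(1-\gamma)/\gamma\ge1$. Finally, for $\vartheta>0$ put
\[
D=\lceil\vartheta\log n\rceil,\quad q=2^D,\quad d=D^2,\quad L=2^{t+1}D,\quad
\Gamma=\sum_{i<L}\binom Ki g^i.
\]
Since $\Gamma\le(eKg/L)^L$ for $L\le K$, we can fix $\vartheta$ so small that
\begin{equation}
L\le\tfrac{\varepsilon}{8}\log n,\qquad\Gamma q^2\le n^{\varepsilon/10}.
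\label{eq:theta}
\end{equation}
The LPN dimension is $d$, and every polynomial in $n$ is $2^{O(\sqrt d)}$.

\subsection{Absorbing the linear terms}
For $h\in\mathbb R^n$, define
\[
H_R=\prod_{j\in R}(1+h_j),\qquad
\Lambda_S=2\beta\,2^{-k}\sum_{j\in S}H_{S\setminus j}\,\sigma_j.
\]

\begin{lem}
\label{lem:linear}
There is a polynomial-time procedure that generates the rows and readings of
some of the sensors, together with a vector $h$ satisfying
$\|h\|_\infty\le2n^{-\varepsilon/3}$, and has the following property. After
running it, draw independent signs $\sigma_j$ with means $h_j$. For each
remaining sensor, independently draw a uniform row $S$ and a reading with mean
\begin{equation}
\mu_S=\frac{\beta(2f_S-1)-\Lambda_S}{1-\lambda}.
\label{eq:mu}
\end{equation}
Then $|\mu_S|\le1-2\lambda$, and $(y,G,x)$ is within total variation distance
$o(1)$ of the model \eqref{eq:model}.
\end{lem}
\begin{IEEEproof}
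We first describe another way to sample the true model. Let
$J=\lceil3/\varepsilon\rceil$ and draw $\sigma$ uniformly. Independently assign
each sensor to one of the rounds $1,\ldots,J$, with probability $\lambda/J$
each, and otherwise call it \emph{late}. We construct vectors $h^\ell$, with
associated $H^\ell$ and $\Lambda^\ell$, starting from $h^0=0$ and the
conventions $H^{-1}_R=0$ and $\Lambda^{-1}_S=0$.

A sensor in round $\ell$ draws its row $S$, selects a uniform $j\in S$, and
produces a reading with mean $\kappa\sigma_j$, where
\[
\kappa=\frac{2\beta Jk}{\lambda}\,2^{-k}
\big(H^{\ell-1}_{S\setminus j}-H^{\ell-2}_{S\setminus j}\big).
\]
The \emph{record} of a round lists its sensors and their triples $(S,j,X)$.
Given the records up to round $\ell$, the sources are independent, because each
likelihood factor $(1+X\kappa\sigma_j)/2$ involves one source. The posterior
mean of $\sigma_j$ is $\tanh F_j^\ell$, where $F_j^\ell$ is the sum of
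$X\operatorname{artanh}\kappa$ over the sensors that have selected $j$ so far.
Let $h_j^\ell$ be this mean clipped to $[-1/K,1/K]$. Late sensors get readings
with mean $(\beta(2f_S-1)-\Lambda_S^{J-1})/(1-\lambda)$. Clipping gives
$0\le H_R^\ell\le e$ for $|R|\le K$. Hence $\kappa=o(1)$, and the late means are
at most $1-2\lambda$ in absolute value. The same bound applies to \eqref{eq:mu}.

We claim that, given $\sigma$ and the records up to round $\ell$, the sensors
not yet used are independent, have uniform rows, and have mean reading
\begin{equation}
\frac{\beta(2f_S-1)-\Lambda_S^{\ell-1}}{1-\ell\lambda/J}.
\label{eq:back}
\end{equation}
This holds for $\ell=J$ by definition. Suppose it holds for $\ell$. Expression
\eqref{eq:back} does not depend on the record of round $\ell$. So, given the
earlier records, each unused sensor is an independent mixture of a round-$\ell$
sensor and a sensor with mean \eqref{eq:back}, with weights proportional to
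$\lambda/J$ and $1-\ell\lambda/J$. The average of $(\lambda/J)\kappa\sigma_j$
over $j\in S$ is $\Lambda_S^{\ell-1}-\Lambda_S^{\ell-2}$, which proves the claim
for $\ell-1$. At $\ell=0$ it says that we have sampled the true model exactly.

We next show that w.h.p.
\begin{equation}
\|F^\ell-F^{\ell-1}\|_\infty\le n^{-\ell\varepsilon/3},\qquad\ell=1,\ldots,J.
\label{eq:contract}
\end{equation}
Assume this for the earlier rounds, and put $\Delta=n^{-(\ell-1)\varepsilon/3}$.
Both $\tanh$ and clipping are $1$-Lipschitz, so $|\kappa|\le CK^22^{-k}\Delta$
in round $\ell$. Given $\sigma$ and the earlier records,
$F_j^\ell-F_j^{\ell-1}$ is a sum of independent terms, one for each unused
sensor. Each term is nonzero with probability at most $1/n$, and has size at
most $CK^2n^{-\varepsilon}\Delta$. Their absolute means and second moments add
up to at most $CK^4\Delta^2V/n$. By Bernstein's inequality, with probability
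$1-n^{-2}$ the sum has size at most
$CK^4n^{-\varepsilon/2}\Delta\le n^{-\varepsilon/3}\Delta$. A union bound gives
\eqref{eq:contract}.

The procedure runs the $J$ rounds and discards $\sigma$. It outputs $h=h^J$ if
\eqref{eq:contract} holds, and $h=0$ otherwise. Under \eqref{eq:contract} no
clipping occurs, so redrawing $\sigma$ with means $h$ samples its posterior and
preserves the joint law. Also $\|h^J-h^{J-1}\|_\infty\le1/n$. Replacing
$\Lambda^{J-1}$ by $\Lambda^J$ therefore moves each late mean by at most
$CK^22^{-k}/n$. The total Kullback--Leibler divergence is at most
$CK^4V/n^2=o(1)$, and Pinsker's inequality completes the proof.
\end{IEEEproof}

\subsection{Replacing the other low-order terms}
Fix the output of this procedure. Give each source a private \emph{label}
$\tau_j\in\{*\}\cup\F_q^2$. Given $\sigma$, the labels are independent, with
\begin{equation}
\Pr(\tau_j=\tau\mid\sigma)=\frac{(1-\gamma)(1-h_j\sigma_j)}{q^2}
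\qquad\text{for each }\tau\in\F_q^2.
\label{eq:label}
\end{equation}
Let $B=\{j:\tau_j=*\}$, so that $0\le\Pr(j\in B\mid\sigma)\le2\gamma$. The
sources that share a label in $\F_q^2$ form a \emph{class}. The product
$(1+h_j\sigma_j)(1-h_j\sigma_j)$ does not depend on $\sigma_j$. Hence, given the
labels and the signs in $B$, the signs outside $B$ are independent and uniform.

The reduction will know $h$, the labels, the signs in $B$, and the products
$\sigma_i\sigma_j$ within each class. Call a quantity \emph{available} if it can
be computed from these in polynomial time. Define
\[
u_j=\sigma_j\one[j\notin B],\qquad v_j=\sigma_j\one[j\in B]-h_j,\qquad
\rho_{ij}=q^2\,\one[\tau_i=\tau_j]\,u_iu_j.
\]
Then $v_j$ and $\rho_{ij}$ are available.

Call a set $R$ \emph{rich} if $|R\setminus B|\ge L$. Expand
$f_S=2^{-k}\prod_{j\in S}((1+h_j)+v_j+u_j)$. Since
$1+h_j+v_j=1+\sigma_j\one[j\in B]$, the terms with at least $L$ factors $u_j$
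add up to
\[
\Hi_S=2^{-k}\sum_{R\subseteq S\text{ rich}}\sigma_R.
\]
The terms of degree one in $(u,v)$ cancel against $\Lambda_S$ up to a constant,
because $u_j+v_j=\sigma_j-h_j$. Thus
\begin{equation}
(1-\lambda)\mu_S=-\beta+2\beta(\Hi_S+\Lo_S),
\label{eq:split}
\end{equation}
where
\[
\Lo_S=2^{-k}\Big(H_S-\sum_{j\in S}h_jH_{S\setminus j}
+\sum_{R\subseteq S,\,|R|\ge2}H_{S\setminus R}P_R\Big),\qquad
P_R=\sum_{U\subseteq R,\,|U|<L}u_Uv_{R\setminus U}.
\]
For $r=|R|\ge2$, our substitute for $P_R$ is
\[
\widehat P_R=c_rv_R+\frac{c_r'}{g(r-1)}\sum_{\{i,j\}\subseteq R}
(\rho_{ij}-g^2v_iv_j)\,v_{R\setminus\{i,j\}},
\]
where $c_r=\sum_{i<L}\binom rig^i$ and $c_r'=\sum_{i<L-1}\binom{r-1}{i}g^i$.
Define $\widehat\Lo_S$ and $\widehat\mu_S$ by putting $\widehat P_R$ in place of
$P_R$ in $\Lo_S$ and in \eqref{eq:split}. Then $\widehat\Lo_S$ is available,
because $2^k$ is polynomial in $n$.

\begin{lem}
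\label{lem:match}
For every $S$, $\sigma$ and $j\in[n]$, we have
$\E[\widehat\Lo_S-\Lo_S\mid\sigma,\tau_j]=0$. Moreover,
\[
|\Lo_S|,\ |\widehat\Lo_S|\le n^{\varepsilon/8}\,2^{|S\cap B|-k}.
\]
\end{lem}
\begin{IEEEproof}
Condition on $\sigma$. By \eqref{eq:label}, $\E u_j=(1-\gamma)(\sigma_j-h_j)$
and $\E v_j=\gamma(\sigma_j-h_j)$. So $\nu_j=u_j-gv_j$ has mean zero. Write
$Y\equiv Y'$ if $Y-Y'$ has mean zero given any one label.

Let $Z$ depend only on labels other than $\tau_i$ and $\tau_j$, where $i\ne j$.
Then
\[
\nu_i\nu_jZ\equiv0,\qquad(\rho_{ij}-u_iu_j)Z\equiv0.
\]
Indeed, fixing one label leaves at least one of $\tau_i,\tau_j$ free, and
averaging over it gives zero. For the second expression, note that
$\rho_{ij}-u_iu_j=u_iu_j(q^2\one[\tau_i=\tau_j]-1)$, and that a label other than
$*$ is uniform on $\F_q^2$.

Substitute $u_j=gv_j+\nu_j$ and discard the terms with two or more factors
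$\nu_j$. This gives
\begin{align*}
P_R&\equiv c_rv_R+c_r'\sum_{j\in R}\nu_jv_{R\setminus j},\\
\sum_{\{i,j\}\subseteq R}(\rho_{ij}-g^2v_iv_j)\,v_{R\setminus\{i,j\}}
&\equiv g(r-1)\sum_{j\in R}\nu_jv_{R\setminus j}.
\end{align*}
Hence $\widehat P_R\equiv P_R$, which proves the first claim.

For every $U\subseteq S$,
\[
\sum_{R:\,U\subseteq R\subseteq S}H_{S\setminus R}|v_{R\setminus U}|
=\prod_{j\in S\setminus U}(1+h_j+|v_j|)
\le2^{|S\cap B|}(1+2\|h\|_\infty)^K\le2^{|S\cap B|+1}.
\]
For $\Lo_S$, apply this to the at most $\Gamma$ sets with $|U|<L$. For
$\widehat\Lo_S$, apply it to the empty set and to pairs, using
$c_r,c_r'\le\Gamma$ and $|\rho_{ij}-g^2v_iv_j|\le q^2+4g^2$. The terms outside
the sum over $R$ contribute $O(2^{-k})$. Both quantities are therefore at most
$CK^2\Gamma q^22^{|S\cap B|-k}$ in absolute value, and \eqref{eq:theta} applies.
\end{IEEEproof}

The same labels serve all sensors, so the errors of the substitution are
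correlated. The next lemma shows that they still cannot be detected, even by an
observer who knows $\sigma$.

Fix $\sigma$, and let $\mathcal P$ be the law of the late rows and readings
under \eqref{eq:mu}. For a label vector $\tau$, let $\mathcal Q_\tau$ be the
corresponding product measure with $\widehat\mu_S$ in place of $\mu_S$. For rare
rows $|\widehat\mu_S|$ may exceed one, so we regard $\mathcal Q_\tau$ as a
signed measure of total mass one. Let $\mathcal E$ be the event
$|B|\le3\gamma n$, which holds w.h.p.

\begin{lem}
\label{lem:chi}
Uniformly in $\sigma$ and in the output of Lemma~\ref{lem:linear},
$\big\|\E[\one_{\mathcal E}\mathcal Q_\tau\mid\sigma]-\mathcal P\big\|_1=o(1)$.
\end{lem}
\begin{IEEEproof}
Let $Y$ be the density of $\E[\one_{\mathcal E}\mathcal Q_\tau\mid\sigma]$ with
respect to $\mathcal P$. Its mean is $1-o(1)$, so it suffices to prove that
$\E_{\mathcal P}Y^2\le1+o(1)$.

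Write $\Delta_S(\tau)=\widehat\mu_S-\mu_S$. The density for one sensor is
$1+X\Delta_S(\tau)/(1+X\mu_S)$. Let $\tau'$ be an independent copy of $\tau$
given $\sigma$, with associated $B'$ and $\mathcal E'$. Then
\[
\E_{\mathcal P}Y^2=\E_{\tau,\tau'}\Big[\one_{\mathcal E\cap\mathcal E'}
\prod_{i\text{ late}}(1+\phi_i)\Big],\qquad
\phi_i=\E_{S_i}\frac{\Delta_{S_i}(\tau)\Delta_{S_i}(\tau')}{1-\mu_{S_i}^2}.
\]
By Lemma~\ref{lem:match}, the fraction for a row $S$ has absolute value at most
\begin{equation}
Cn^{\varepsilon/4}\,4^{-k}\,2^{|S\cap B|+|S\cap B'|}.
\label{eq:kernel}
\end{equation}
On $\mathcal E\cap\mathcal E'$, the Cauchy--Schwarz inequality and
\eqref{eq:mac} bound the average of the last factor by $(1+9\gamma)^K$. By
\eqref{eq:gamma}, $|\phi_i|\le Cn^{3\varepsilon/8}4^{-k_i}<1$ there. Put
$\Phi=\sum_i\phi_i$ and $\Omega=n^{1-\varepsilon/2}$. Then $|\Phi|\le\Omega$ on
$\mathcal E\cap\mathcal E'$, and so
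\begin{equation}
\E_{\mathcal P}Y^2\le\E\big[e^{\Phi}\,\one[|\Phi|\le\Omega]\big].
\label{eq:second}
\end{equation}

Take the Hoeffding decomposition $\Phi=\sum_{T\subseteq[n]}\Phi_T$ in the
independent pairs $(\tau_j,\tau_j')$:
\[
\Phi_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,
\E\big[\Phi\mid(\tau_j,\tau_j')_{j\in U}\big].
\]
Each $\Phi_T$ depends only on the pairs in $T$, and averages to zero over any
one of them. By Lemma~\ref{lem:match}, $\Phi_T=0$ for $|T|\le1$. A row
contributes to $\Phi_T$ only if it contains $T$, which has probability at most
$(K/n)^{|T|}$. Given the pairs in $U\subseteq T$, the last factor of
\eqref{eq:kernel} has mean at most
$4^{|T|}(1+2\gamma)^{2K}\le4^{|T|}n^{\varepsilon/8}$. Hence
\[
|\Phi_T|\le\Omega\,(8K/n)^{|T|},\qquad\text{and }\Phi_T=0\text{ for }|T|>K.
\]

Let $b_0$ be the largest even integer not exceeding $n/(360K^3)$. Take an even
$b\le b_0$ and $2\le r\le K$, and expand $\E(\sum_{|T|=r}\Phi_T)^b$. A term
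vanishes if some index lies in exactly one of its $b$ sets. The other terms
involve at most $br/2$ indices each, so there are at most
$\binom{n}{br/2}(br/2)^{br}\le(enbr/2)^{br/2}$ of them. Summing the resulting
$L^b$ norms over $r$ gives
\[
\|\Phi\|_b\le\Omega\sum_{r\ge2}\Big(\frac{90K^3b}{n}\Big)^{r/2}\le\chi b,
\qquad\chi=\frac{180K^3\Omega}{n}=o(1).
\]
Thus $\|\Phi\|_b\le2\chi b$ for every integer $1\le b\le b_0$. Expanding the
exponential, we bound \eqref{eq:second} by
\[
1+\sum_{1\le b\le b_0}(2e\chi)^b+\sum_{b>b_0}(e\Omega/b_0)^b=1+o(1).
\]
\end{IEEEproof}

\subsection{Generating the high-order terms}
We now bring in the secret $s$. Identify $\F_q^D$ with $\F_2^d$ as a vector
space over $\F_2$. For a label $(\alpha,b)\in\F_q^2$, put
$M(\alpha,b)=b\,(1,\alpha,\ldots,\alpha^{D-1})$. The reduction samples the
labels and the signs in $B$ from their joint law. For each $j\notin B$ it draws
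a uniform bit $z_j$, which implicitly defines
\begin{equation}
y_j=\langle M(\tau_j),s\rangle+z_j.
\label{eq:embed}
\end{equation}
For every $s$, this gives $(\sigma,\tau)$ the joint law described above. Within
a class $\sigma_i\sigma_j=(-1)^{z_i+z_j}$, so the reduction can compute every
available quantity.

All classes have the same expected size, which is at least $\sqrt n$ by
\eqref{eq:theta}. By Chernoff's bound, w.h.p.\ they are \emph{balanced}: they
are nonempty, and their sizes differ by a factor of at most $1+K^{-2}$.

\begin{lem}
\label{lem:parity}
Suppose the classes are balanced. Let $A$ be a binary $t'\times k'$ matrix, with
$t'\le t$ and $k'\le K$, such that $\omega^\top A$ has weight at least $L$ for
every nonzero $\omega\in\F_2^{t'}$. From LPN samples one can generate, in
polynomial time and with total variation error $n^{-\omega(1)}$, a uniform tuple
$(j_1,\ldots,j_{k'})$ of distinct sources outside $B$ together with
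$A(y_{j_1},\ldots,y_{j_{k'}})^\top+e$. Here
$e\sim\mathrm{Bernoulli}(\eta)^{t'}$ is independent of the tuple.
\end{lem}
\begin{IEEEproof}
Call a vector \emph{frequent} if it occurs at least $2D$ times as a column of
$A$. Since $L=2^{t+1}D$, no nonzero $\omega$ is orthogonal to all frequent
vectors. So they contain a basis of $\F_2^{t'}$.

Draw $\alpha_1,\ldots,\alpha_{k'}$ uniformly from $\F_q$. Except with
probability at most $t(4D/q)^D=n^{-\omega(1)}$, each vector of this basis occurs
in $D$ positions with distinct values $\alpha_l$. Abort otherwise. Vandermonde
matrices on distinct points are invertible, so the $\F_2$-linear map
\[
(b_1,\ldots,b_{k'})\longmapsto
\Big(\sum_lA_{il}M(\alpha_l,b_l)\Big)_{i\le t'}\in(\F_2^d)^{t'}
\]
is onto. Take $t'$ fresh LPN samples, with vectors $w_1,\ldots,w_{t'}$, and
choose a uniform preimage of $(w_1,\ldots,w_{t'})$. This preimage is uniform on
$\F_q^{k'}$.

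Pick $j_l$ uniformly from class $(\alpha_l,b_l)$. Reject if two picks coincide.
Otherwise accept with probability $\prod_l(n_l/n_{\max})$, where $n_l$ is the
size of that class and $n_{\max}$ is the largest class size. A trial is accepted
with probability $1-o(1)$, and we allow $n$ trials. Up to the probability of
aborting or running out of trials, the accepted tuple is uniform and independent
of the LPN noise. By \eqref{eq:embed},
$\sum_lA_{il}y_{j_l}=\langle w_i,s\rangle+\sum_lA_{il}z_{j_l}$. Adding the last
sum to the $i$th noisy LPN bit gives the required output.
\end{IEEEproof}

\begin{lem}
\label{lem:sensor}
Suppose the classes are balanced and $\mathcal E$ holds. From LPN samples one
can generate all late rows and readings in polynomial time, with a law whose
$L^1$ distance from $\mathcal Q_\tau$ is $o(1)$, uniformly in $s$, $\tau$ and
$\sigma$.
\end{lem}
\begin{IEEEproof}
The sensors are generated independently. For each one, first sample $S\cap B$
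with its correct law. The other $k'=k-|S\cap B|$ positions will hold a uniform
tuple of distinct sources outside $B$. It comes from Lemma~\ref{lem:parity} when
parities are needed, and is drawn directly otherwise. Whether a set of positions
is rich is known before this tuple is drawn, and so is the contribution of
$S\cap B$ to any parity. Assume for now that $k'\ge k/2$. We mix three rules,
whose weights add up to $1-\lambda$.

\emph{Rule 1, with weight $\beta/a$.} Draw a uniform binary $t\times k$ matrix
$A$, and let $R_\omega$ be the support of $\omega^\top A$. Call $A$ \emph{good}
if $R_\omega$ is rich for all $\omega\ne0$. If $A$ is good, obtain its $t$ noisy
parities from Lemma~\ref{lem:parity}, and set $X=1$ exactly when at most
$(1/4+\eta/2)t$ of them equal one. If it is not, set $X=1$ with probability
$a_0$.

Let $\pi_R=\Pr(A\text{ good}\mid R_\omega=R)$. Goodness is invariant under
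invertible row operations, so $\pi_R$ is the same for all $\omega\ne0$. It is
zero unless $R$ is rich, and it can be computed by listing all $2^{tk}$
matrices. Write
$\varphi(z)=\sum_\omega\widehat\varphi(\omega)(-1)^{\omega\cdot z}$. Then
$\widehat\varphi(0)=a_0$ and $\sum_{\omega\ne0}\widehat\varphi(\omega)=a$. Each
$R_\omega$ with $\omega\ne0$ is uniform, so
$\Pr(X=1\mid S)=a_0+a2^{-k}\sum_R\pi_R\sigma_R$. The weighted mean of this rule
is therefore
\[
\frac\beta a(2a_0-1)+2\beta\,2^{-k}\sum_{R\text{ rich}}\pi_R\sigma_R.
\]

\emph{Rule 2, with weight $\lambda$.} Draw a uniform set $R$ of positions. If it
is not rich, output a fair sign. Otherwise obtain a sign with mean
$(1-2\eta)\sigma_R$ from Lemma~\ref{lem:parity}, and multiply it by an
independent sign with mean
\[
\frac{2\beta(1-\pi_R)}{\lambda(1-2\eta)}.
\]
This is a valid mean. The sets $R_\omega$ with $\omega\ne0$ are pairwise
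independent and $L\le k'/4$, so
$1-\pi_R\le2^t\Pr(\mathrm{Bin}(k',1/2)<L)=o(1)$ for rich $R$. The first two
rules together contribute $(\beta/a)(2a_0-1)+2\beta\Hi_S$.

\emph{Rule 3, with weight $1-2\lambda-\beta/a\ge\lambda$.} Output a sign whose
mean, multiplied by this weight, equals the available quantity
\[
\frac\beta a(1-a_0-a_1)+2\beta\,\widehat\Lo_S.
\]
This is possible because, by \eqref{eq:t} and Lemma~\ref{lem:match}, the
quantity has absolute value at most
$\lambda/2+2n^{\varepsilon/8-\varepsilon/2}\le\lambda$.

The three contributions add up to
$-\beta+2\beta(\Hi_S+\widehat\Lo_S)=(1-\lambda)\widehat\mu_S$. Choosing a rule
with probability proportional to its weight thus gives mean $\widehat\mu_S$.

If $k'<k/2$, output a fair sign. On $\mathcal E$ this case has probability at
most $2^k(3\gamma)^{k/2}$, and always
$|\widehat\mu_S|\le Cn^{\varepsilon/8}$. So the $L^1$ errors $\epsilon_i$ of the
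individual sensors satisfy
\[
\sum_i\epsilon_i\le Cn^{\varepsilon/8}\sum_i4^{-k_i}
\big(8\sqrt{3\gamma}\big)^{k_i}+mn^{-\omega(1)}=o(1),
\]
by \eqref{eq:gamma}. The error of the product is at most
$\prod_i(1+\epsilon_i)-1=o(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
To guess the coordinate $s_i$ of the secret, proceed as follows.
\begin{enumerate}
\item Run the procedure of Lemma~\ref{lem:linear}. Sample the labels and the
signs in $B$, and choose a uniform $j\in[n]$.
\item If $j\notin B$ and $M(\tau_j)\ne0$, choose an invertible matrix $Z$ whose
$i$th column is $M(\tau_j)$. Otherwise let $Z$ be the identity. Replace every
LPN vector $w$ by $Zw$. The samples now have secret $s'=Z^{-\top}s$, and in the
first case $\langle M(\tau_j),s'\rangle=s_i$.
\item Define the sources outside $B$ by \eqref{eq:embed} with secret $s'$, and
generate the late sensors by Lemma~\ref{lem:sensor}.
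\item Run the decoder on $(G,x)$ to obtain $\widehat y$. In the first case of
step 2, output $\widehat y_j+z_j$. Otherwise output an arbitrary bit.
\end{enumerate}
The bits $z_l$ are uniform and independent of $s'$, so $(\sigma,\tau)$ has the
required law for every $s$ and $j$. By Lemmas~\ref{lem:sensor}, \ref{lem:chi}
and~\ref{lem:linear}, the law of $(y,G,x)$ is within $o(1)$ of the true model,
uniformly in $s$ and $j$. Hence $\widehat y_j=y_j$ with probability at least
$1/2+\xi-o(1)$. The second case of step 2 has probability
$\gamma+o(1)\le\xi/2+o(1)$. So the guess equals $s_i$ with probability at least
$1/2+\xi/3$.

A majority of $O(\log d)$ independent runs for each coordinate recovers $s$ with
probability at least $3/4$. Carrying out the real arithmetic to polynomially
many bits changes this by $o(1)$. The circuit has size
$\mathrm{poly}(n)=2^{O(\sqrt d)}$ and works for infinitely many $d$. This
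contradicts Assumption~\ref{as:lpn}.
\end{IEEEproof}

The theorem extends to polynomially many independent time slots with the same
$G$, since the reduction can put its instance in a random slot and sample the
other slots itself.

\section{Application to under-determined networks}
\label{sec:sparse}
In the wireless applications of~\cite{NZ}, users are rarely active and may
outnumber the monitors. Theorem~\ref{thm:main} gives a lower bound here too,
with a smaller exponent. Recall that $N=pn$ and $\delta=(1-p)^k$.

\begin{thm}
\label{thm:sparse}
Suppose Assumption~\ref{as:lpn} holds. Fix $p_e\in(0,1/2)$ and
$\varepsilon\in(0,1)$. Let $n^{\varepsilon-1}\le p\le1/2$, and let all rows have
weight $k$, where $4\ln N\le pk=O(\log n)$. If
\[
m\le N^{1-\varepsilon}(1-3p/2)^{-k},
\]
then every efficient decoder has AER at least $(1-o(1))p$. In particular this
holds if $m\le N^{1-\varepsilon}\delta^{-3/2}$.
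\end{thm}
\begin{IEEEproof}
Generate $y$ in two stages. Put each source in a set $U$ independently with
probability $2p$. Then give the sources in $U$ uniform values and set the others
to zero. W.h.p.\ $n'=|U|=2N(1+O(N^{-1/3}))$. Fix such a $U$, and put
$k_i=|S_i\cap U|$. By \eqref{eq:mac} and $1-7p/4\le(1-3p/2)(1-p/4)$,
\[
\E\sum_i4^{-k_i}\le2N^{1-\varepsilon},\qquad
\E\sum_i8^{-k_i}\le2N^{1-\varepsilon}e^{-pk/4}\le2N^{-\varepsilon},\qquad
\E\sum_i2^{k_i}\le n^{O(1)}.
\]
By Markov's inequality, w.h.p.\ $\sum_i4^{-k_i}\le(n')^{1-\varepsilon/2}$ and
$(\varepsilon/6)\log N\le k_i\le O(\log n)$ for all $i$. These are the
hypotheses of Theorem~\ref{thm:main} for $n'$ sources, with a smaller constant
in place of $\varepsilon$.

Suppose an efficient decoder has AER at most $(1-\xi)p$ for a constant $\xi>0$
and infinitely many $n$. Its expected number of errors in $U$ is at most
$(1-\xi)N$. By averaging, we can fix $U$ and all the sets $S_i\setminus U$ so
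that the hypotheses above hold and the expected number of errors in $U$ is at
most $(1/2-\xi/4)n'$. The sets $S_i\cap U$ remain independent and uniform, of
sizes $k_i$, and the sources outside $U$ do not affect the readings. Since $n$
is polynomial in $n'$, building the fixed sets into the decoder contradicts
Theorem~\ref{thm:main}. The last statement follows from
$(1-p)^{3/2}\ge1-3p/2$.
\end{IEEEproof}

\medskip\noindent\textbf{An example.}
Take $p=n^{-11/12}$, so that $N=n^{1/12}$. Let $k=\lceil4\ln N/p\rceil$, so that
$\delta=(1+o(1))N^{-4}$. Use $m=\lceil\sqrt n\rceil=\lceil N^6\rceil$ sensors.
By Proposition~\ref{prop:bench}, $O(N^5\log n)$ sensors suffice for the integer
program, which therefore finds exactly the active sources w.h.p. Without noise,
the counting rule does the same. But Theorem~\ref{thm:sparse} applies up to
$N^{7-\varepsilon}$ sensors. So, under Assumption~\ref{as:lpn}, at any fixed
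noise level in $(0,1/2)$ no efficient decoder is asymptotically better than
declaring every source inactive.

\section{Conclusion}
\label{sec:concl}
Assuming subexponential hardness of LPN, no polynomial-time decoder can match
the integer program for the noisy inverse problem of bICA on all networks. For
unbiased sources, constant noise and random rows of logarithmic weight, counting
zeros already uses the fewest sensors possible for an efficient decoder, up to a
factor $n^{\varepsilon}$ for every $\varepsilon>0$.

Three questions remain. For $p<1/2$, our bounds leave the exponent of $1/\delta$
between $3/2$ and $2$. The proof needs a constant noise level, and does not
locate the level at which the gap opens. It also needs sensors that are rarely
idle, so it says nothing about the constant-factor gaps conjectured for group
testing designs in which about half of the tests are negative.

\end{document}
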